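# The Largest Slices on Which a Nonnegative Quartic Is a Sum of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Perspective-n-Point (PnP) problem reduces to minimizing a quartic form over a sphere. Keren, Osadchy and Shahar approximate this minimum on "slices" cut out by three-dimensional subspaces, where a theorem of Hilbert makes the Sum Of Squares (SOS) relaxation exact. We determine, up to absolute constants, how large such a slice can be for a quartic in $n$ variables, when the slice may depend on the quartic. We offer two contributions. First, every global minimizer lies in a subspace of dimension at least $c\sqrt n$ on which the relaxation returns exactly the global minimum. In particular, every nonnegative quartic form is SOS on a subspace of that dimension. Second, there are positive quartic forms that are SOS on no subspace of dimension at least $C\sqrt n$. The construction extends to all degrees $d$ divisible by four and shows that, for such $d\ge 12$, the analogous bound $n^{2/d}$ is false.

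**Keywords:** the PnP problem; polynomial optimization; sums of squares; Dvoretzky-type theorems

## 1. Introduction

The PnP problem asks for the pose of a calibrated camera that best explains the images of known points in space. Once the translation is eliminated and the rotation is written as a unit quaternion, the error becomes a quartic form $p$, to be minimized over $S^3$ [1].

Keren, Osadchy and Shahar [2] gave two methods for this minimization. Their Algorithm 1 finds the largest $\gamma$ for which $p(x)-\gamma|x|^4$ is SOS. Relaxations of this kind can return a value below the true minimum [3,4]. Their Algorithm 2 therefore applies the relaxation only on three-dimensional subspaces. There it is exact, because every nonnegative ternary quartic form is SOS [5].

The authors of [2] name problems with more variables as future work. This raises the question of how far the dimension three can be increased for a quartic on $\mathbb R^n$. If the slice is fixed before the quartic is known, it cannot be increased at all, since Hilbert's theorem fails in four variables. We show that if the slice may depend on the quartic, the answer is of order $\sqrt n$, even when the slice is required to contain a global minimizer. The result is an asymptotic existence theorem, and it does not speed up the four-variable case.

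In Section 2, we state the results and compare them with earlier work. In Section 3, we construct the large slices. In Section 4, we construct forms that have no larger ones. Conclusions are given in Section 5, and the inequalities we quote are stated in Appendix A.

## 2. The Relaxation on a Slice

A *form* is a real homogeneous polynomial. It is *SOS on a subspace* $E$ if its restriction to $E$ is a sum of squares of forms.

**Definition 1.** *For a quartic form $p$ on $\mathbb R^n$ and a nonzero subspace $E$, the relaxed value of $p$ on the slice $E\cap S^{n-1}$ is*
$$\gamma_E(p)\triangleq\max\{\gamma:\ p(x)-\gamma|x|^4\text{ is SOS on }E\}.$$

This value is at most the minimum of $p$ over the slice, with equality when $\dim E\le3$.

Much is known about the gap when $E=\mathbb R^n$. Blekherman [6] showed that sums of squares occupy a small part of the nonnegative cone when $n$ is large. Bhattiprolu, Guruswami and Lee [7] determined the order of the gap for random forms. These results concern one fixed space, and do not say what happens on the best subspace.

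The closest earlier result known to us is due to Dol'nikov and Karasev [8]. They proved that a form of fixed even degree in sufficiently many variables is a multiple of a power of $|x|^2$ on some $k$-dimensional subspace. Hence, nonnegative forms have SOS slices whose dimension tends to infinity, although their proof gives no explicit rate. For quartics, exactly round slices cannot in general have dimension above $O(n^{1/3})$, since they impose $\binom{k+3}{4}-1$ conditions on $k(n-k)$ parameters. The order $\sqrt n$ is familiar from the almost Euclidean subspaces of $\ell_4^n$ [9], but that theory relies on convexity and gives no algebraic certificate.

Our results are the following.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $p$ be a quartic form on $\mathbb R^n$, and let $x^*$ minimize $p$ over $S^{n-1}$. Then there is a subspace $E\ni x^*$ with*
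$$\dim E\ge c\sqrt n\qquad\text{and}\qquad\gamma_E(p)=p(x^*).$$
*In particular, every nonnegative quartic form on $\mathbb R^n$ is SOS on a subspace of dimension at least $c\sqrt n$.*

**Theorem 2.** *Let $\ell\ge1$ be an integer and $\kappa=2\ell+\lceil\ell/2\rceil-1$. There is a constant $C_\ell$ such that, for every $n$, some nonnegative form $f$ of degree $4\ell$ on $\mathbb R^n$ is SOS on no subspace of dimension at least $C_\ell\, n^{1/\kappa}$. For $\ell=1$, one can also require $1\le f\le2$ on $S^{n-1}$.*

Theorem 2 has two consequences:

- **Theorem 1 is sharp.** For $\ell=1$, we have $\kappa=2$. The relaxed value of $f$ is then negative on every slice with $\dim E\ge C_1\sqrt n$, although $f\ge1$ on the sphere.
- **Random forms are not the worst case in degrees $12,16,20,\dots$** Let $W$ be a tensor of even order $d$ with independent standard Gaussian entries. The nonnegative form $C\sqrt n\,|x|^d+\langle W,x^{\otimes d}\rangle$ typically has SOS slices of dimension of order $n^{2/d}$, since on $k$ coordinates $W$ is a square matrix of norm $O(k^{d/4})$. For $d=4\ell\ge12$, we have $1/\kappa<2/d$. For example, in degree 12, Theorem 2 gives $n^{1/7}$ in place of $n^{1/6}$.

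## 3. Constructing a Large Exact Slice

We first find coordinates in which the Gaussian mean of a positive quartic dominates the relevant norms of its tensor. In these coordinates, a random slice is SOS. We then adjust the construction so that the slice passes through the minimizer.

### 3.1. Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. All projections are orthogonal. The letters $v,w$ denote independent standard Gaussian vectors, and $C$ denotes an absolute constant that may change from line to line.

A form of degree $q$ on $\mathbb R^n$ equals $T(x,\dots,x)$ for a unique symmetric tensor $T$. For a matrix $D$, put $T_D(x_1,\dots,x_q)=T(Dx_1,\dots,Dx_q)$.

A *flattening* of a tensor is the matrix obtained by dividing its indices into row and column indices. It is *proper* if both groups are nonempty. Let $\mu(T)$ be the largest operator norm of a proper flattening, and define
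$$N(T)\triangleq\max\{\sqrt n\,\|T\|_F,\ n\,\mu(T)\}.$$
This is a norm on all tensors of a given order, symmetric or not. Applying a matrix $D$ to one argument multiplies it by at most $\|D\|$.

For symmetric $T$, the quadratic form $e\mapsto\|T(e,\cdot,\dots,\cdot)\|_F^2$ has trace $\|T\|_F^2$. Discarding its large eigenvalues gives, for every real $s>0$, a subspace of codimension at most $s$ on which
$$\|T(e,\cdot,\dots,\cdot)\|_F\le s^{-1/2}\|T\|_F\,|e|.\tag{1}$$

For a quartic $f$ with tensor $T$, write $T(A,B)=\sum T_{abcd}A_{ab}B_{cd}$. If $z$ is a centered Gaussian vector with covariance $\Sigma$, Wick's formula gives
$$\mathbb E f(x+z)=f(x)+6\,T(xx^t,\Sigma)+3\,T(\Sigma,\Sigma).\tag{2}$$
Thus $f\ge0$ implies $T(\Sigma,\Sigma)\ge0$ for all $\Sigma\succeq0$. We define
$$\omega(T)\triangleq\max_{0\preceq\Sigma\preceq I}T(\Sigma,\Sigma).$$

### 3.2. Finding a Good Coordinate System

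The first lemma turns nonnegativity into a trace norm bound.

**Lemma 1.** *If $T$ is the tensor of a nonnegative quartic $f$, then*
$$\mathbb E\|T(v,v,\cdot,\cdot)\|_1\le3\omega(T),\qquad\mathbb E\|T(v,w,\cdot,\cdot)\|_1\le3\omega(T).$$

**Proof.** Put $M_x=T(x,x,\cdot,\cdot)$ and $\omega=\omega(T)$. In Equation (2), let $\Sigma$ be the projection onto the negative eigenspaces of $M_x$. The left side is nonnegative, so the negative part of $M_x$ has trace at most $(f(x)+3\omega)/6$. Hence
$$\|M_x\|_1\le\operatorname{tr}M_x+f(x)/3+\omega .$$
Since $\mathbb E\operatorname{tr}M_v=\mathbb Ef(v)/3=T(I,I)\le\omega$, the first bound follows. The second follows from
$$2T(v,w,\cdot,\cdot)=M_{(v+w)/\sqrt2}-M_{(v-w)/\sqrt2}.\qquad\square$$

The next lemma uses the classical interpolation between first and fourth moments.

**Lemma 2.** *Let $T$ be a symmetric tensor of order $q\in\{3,4\}$. Let $M=T(v,\cdot,\cdot)$ if $q=3$, and $M=T(v,w,\cdot,\cdot)$ if $q=4$. Then*
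$$\|T\|_F^2\le3\,\mu(T)\,\mathbb E\|M\|_1 .$$

**Proof.** We have $\mathbb E\operatorname{tr}M^2=\|T\|_F^2$. By Wick's formula, $\mathbb E\operatorname{tr}M^4$ is a sum of $3^{q-2}\le9$ full contractions of four copies of $T$. The trace joins the copies in the cycle $1,2,3,4$, and each Gaussian vector joins them by a perfect matching.

In each term, copies 1 and 2 share some number $j$ of indices, with $1\le j\le q-1$, and so do copies 3 and 4. Contracting these indices produces two copies of $Y=AA^t$, where $A$ is a proper flattening of $T$. The remaining contraction is the inner product of $Y$ with a rearrangement of its entries. It is therefore at most $\|Y\|_F^2\le\mu(T)^2\|T\|_F^2$. Hölder's inequality now gives
$$\|T\|_F^6\le(\mathbb E\|M\|_1)^2\,\mathbb E\operatorname{tr}M^4\le9\,(\mathbb E\|M\|_1)^2\mu(T)^2\|T\|_F^2 .\qquad\square$$

**Lemma 3.** *Let $T$ be the tensor of a nonnegative quartic. There is a subspace $V$ of codimension at most $n/16$ such that, for every projection $P$ with range in $V$, the $n^2\times n^2$ flattening of $T_P$ has norm at most $2048\,\omega(T)/n$.*

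**Proof.** Put $\omega=\omega(T)$. For $0\preceq A,B\preceq I$, the identity
$$2T(A,B)=T(A+B,A+B)-T(A,A)-T(B,B)$$
gives $|T(A,B)|\le2\omega$. The symmetric part of a complex matrix of norm at most one is a combination of four such matrices, with coefficients $\pm1,\pm i$. Since $T$ depends only on symmetric parts, it has norm at most $32\omega$ as a bilinear form on complex matrices.

Apply the noncommutative Grothendieck inequality (Theorem A1), and let $\rho$ be the real part of the sum of the four density matrices. Then $\rho\succeq0$, $\operatorname{tr}\rho=4$, and for real symmetric $A,B$,
$$|T(A,B)|\le32\omega\,(\operatorname{tr}\rho A^2)^{1/2}(\operatorname{tr}\rho B^2)^{1/2}.$$
Let $V$ be spanned by the eigenvectors of $\rho$ with eigenvalue at most $64/n$. Its codimension is at most $n/16$. If $A=PAP$, then $\operatorname{tr}\rho A^2\le64\|A\|_F^2/n$, and the claim follows. $\square$

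We combine these lemmas in coordinates that minimize $N$, following the minimal-vector idea of Kempf and Ness [10]. From now on, $K=2^{18}$.

**Proposition 1.** *Let $T$ be the tensor of a positive definite quartic $f$ on $\mathbb R^n$. There is an $n\times n$ matrix $D$, possibly singular, such that*
$$T_D(I,I)=n,\qquad N(T_D)\le Kn .$$

**Proof.** Since $N(T_D)\ge\|D\|^4\min_{S^{n-1}}f$, the function $N(T_D)$ attains a minimum on $\{\det D=1\}$. After a change of coordinates, we may assume that it is attained at $D=I$. Write $N=N(T)$ and $\omega=\omega(T)$.

Let $P$ be any projection of corank $r\le n/8$. The matrix $D=2P+2^{-7}(I-P)$ has determinant $2^{n-8r}\ge1$, so $N(T_D)\ge N$. Expanding $T_D$ in its four arguments gives
$$N\le16\,N(T_P)+\big((2+2^{-7})^4-16\big)N\le16\,N(T_P)+N/2 .$$
Therefore,
$$N(T_P)\ge N/32.\tag{3}$$

We now choose $P$. By Lemmas 1 and 2, $\sqrt n\,\|T\|_F\le3\sqrt{\omega N}$. Let $P$ project onto the intersection of the subspace of Lemma 3 with the subspace given by (1) for $s=n/16$. Its corank is at most $n/8$, and the $n\times n^3$ flattening of $T_P$ has norm at most $4\|T\|_F/\sqrt n$. Thus
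$$N(T_P)\le\max\{12\sqrt{\omega N},\ 2048\,\omega\}.$$
Together with (3), this gives $N\le384^2\omega\le K\omega$.

Finally, let $\Sigma$ attain $\omega$, and take $D=\Sigma^{1/2}$. Then $T_D(I,I)=\omega$ and $N(T_D)\le K\omega$. Multiplying $D$ by a scalar completes the proof. $\square$

### 3.3. Restricting to a Random Slice

**Lemma 4.** *Let $t$ be a form of degree $q\in\{2,3,4\}$ on $\mathbb R^n$, $n\ge2$, whose tensor satisfies $N(T)\le\Lambda n$. Let $G$ be an $n\times k$ standard Gaussian matrix, with $1\le k\le\sqrt n$. There is a matrix $R$, depending on $G$, such that for all $y\in\mathbb R^k$,*
$$t(Gy)=\big(\mathbb E\,t(v)\big)|y|^q+(y^{\otimes\lfloor q/2\rfloor})^t\,R\;y^{\otimes\lceil q/2\rceil},$$
*and $\mathbb E\|R\|\le C\Lambda(k+\log^3n)\sqrt n$.*

**Proof.** The hypothesis says that $\|T\|_F\le\Lambda\sqrt n$ and $\mu(T)\le\Lambda$. For a symmetric matrix $S$, a direct computation gives
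$$\mathbb E\|G^tSG-(\operatorname{tr}S)I\|_F^2=k(k+1)\|S\|_F^2.\tag{4}$$
This settles $q=2$.

For $q=3,4$, write $G=(G_1+\dots+G_q)/\sqrt q$, with independent standard Gaussian matrices $G_s$. Let $X$ be the matrix with entries $T(G_1e_{j_1},\dots,G_qe_{j_q})$, where the first $\lfloor q/2\rfloor$ indices label the rows. Put $\bar X=\mathbb E[X\mid G]$, and let $\bar X(y)=(y^{\otimes\lfloor q/2\rfloor})^t\bar X\,y^{\otimes\lceil q/2\rceil}$.

The matrices $G_s-G/\sqrt q$ are jointly independent of $G$, and corresponding entries of two of them have covariance $-1/q$. Wick's formula therefore gives
$$t(Gy)=3^{3/2}\bar X(y)+3|y|^2\langle b,Gy\rangle\qquad(q=3),$$
$$t(Gy)=16\,\bar X(y)+6|y|^2\,y^t\big(G^tSG-(\operatorname{tr}S)I\big)y+3(\operatorname{tr}S)|y|^4\qquad(q=4).$$
Here, $b=\sum_aT(e_a,e_a,\cdot)$ and $S=\sum_aT(e_a,e_a,\cdot,\cdot)$, respectively. Both have Frobenius norm at most $\mu(T)\sqrt n\le\Lambda\sqrt n$, and $3\operatorname{tr}S=\mathbb E\,t(v)$.

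The second term in the first line is represented by a matrix of norm $3\sqrt k\,|G^tb|$. The second term in the second line is represented by $6I\otimes(G^tSG-(\operatorname{tr}S)I)$. Both have expected norm at most $C\Lambda k\sqrt n$, the latter by (4). Since $\mathbb E\|\bar X\|\le\mathbb E\|X\|$, it remains to bound $\mathbb E\|X\|$.

We apply Theorem A2. The $s$-th Gaussian index of $X$ is a pair $(a_s,i_s)$, and the coefficient tensor is
$$T_{a_1\dots a_q}\prod_s\delta_{i_sj_s}.$$
Each of its flattenings is a Kronecker product of a flattening of $T$ with $q$ further factors. The $s$-th factor has norm $\sqrt k$ if $i_s$ and $j_s$ lie on the same side, and norm 1 otherwise. There are two cases:

- The two matrix indices lie on opposite sides. If all the $a_s$ lie on one side, the norm is at most $k\|T\|_F$. Otherwise, it is at most $k^2\mu(T)$. Hence $\sigma\le\Lambda k\sqrt n$.
- The two matrix indices lie on the same side, and the other side is nonempty. If all the $a_s$ lie on that other side, the norm is $\|T\|_F$. Otherwise, it is at most $k^{3/2}\mu(T)$. Hence $\nu\le\Lambda(\sqrt n+k^{3/2})$.

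Thus $\mathbb E\|X\|\le C(\sigma+\nu\log^3n)$. Since $k^{3/2}\log^3n\le kn^{1/4}\log^3n\le Ck\sqrt n$, the lemma follows. $\square$

### 3.4. Passing Through the Minimizer

Expanding a nonnegative quartic around a zero produces forms of degrees two, three and four. The next lemma controls the cubic one. Its last step is a self-improving estimate of a kind common in the local theory of Banach spaces [11].

**Lemma 5.** *Let $a_2,a_3,a_4$ be forms of degrees $2,3,4$ on $\mathbb R^n$, with tensors $A,B,T$. Suppose that*
$$0\preceq A\preceq I,\qquad a_4\ge0,\qquad\mu(T)\le K,\qquad|a_3|\le a_2+a_4 .$$
*Then, for every $0<\delta<1$, there is a projection $P$ of corank at most $\delta n/2$ with $N(B_P)\le480Kn/\delta$.*

**Proof.** Note that $\omega(T)\le Kn$. Fix $x$ and $0\preceq\Sigma\preceq I$, and put $B_x=B(x,\cdot,\cdot)$. If $z$ is a centered Gaussian vector with covariance $\Sigma$, then
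$$\mathbb E\,a_3(x+z)=a_3(x)+3\operatorname{tr}(B_x\Sigma).$$
Use $|a_3|\le a_2+a_4$ at $x+z$ and at $x$. By (2),
$$3\,|\operatorname{tr}(B_x\Sigma)|\le2a_2(x)+2a_4(x)+n+6\|T(x,x,\cdot,\cdot)\|_1+3Kn .$$
By Lemma 1, the right side has expectation at most $30Kn$ when $x=v$. Taking $\Sigma$ to be the positive and the negative spectral projections of $B_x$, we obtain $\mathbb E\|B_v\|_1\le20Kn$.

The hypotheses are preserved when the three forms are composed with a projection $P$. Hence, by Lemma 2,
$$\|B_P\|_F^2\le60Kn\,\mu(B_P)\quad\text{for every projection }P.\tag{5}$$

For $0<s\le n$, let $\varphi(s)$ be the minimum of $\|B_P\|_F$ over projections of corank at most $s$. Put $\psi=\sup_s\sqrt s\,\varphi(s)$, which is finite. Start from a projection attaining $\varphi(s/2)$, and discard at most $s/2$ further dimensions using (1). This gives a projection $P$ of corank at most $s$ with
$$\|B_P\|_F\le\varphi(s/2)\le\psi\sqrt{2/s},\qquad\mu(B_P)\le\varphi(s/2)\sqrt{2/s}\le2\psi/s.\tag{6}$$
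By (5), $s\,\varphi(s)^2\le120Kn\,\psi$ for every $s$. Therefore $\psi\le120Kn$, and (6) with $s=\delta n/2$ proves the lemma. $\square$

**Proof of Theorem 1.** It is convenient to let $p$ have $n+1$ variables. We may assume that $n$ exceeds an absolute constant, since otherwise the line through $x^*$ suffices for small $c$.

Choose orthonormal coordinates $(u,x)\in\mathbb R\times\mathbb R^n$ with $x^*=(1,0)$. The form $f=p-p(x^*)(u^2+|x|^2)^2$ is nonnegative and vanishes at $x^*$, so
$$f(u,x)=a_2(x)u^2+a_3(x)u+a_4(x),\qquad a_2,a_4\ge0 .$$
We seek a subspace $E'\subset\mathbb R^n$ of dimension $k=\lfloor c_0\sqrt n\rfloor$, with $c_0>0$ absolute, such that $f$ is SOS on $\mathbb R\times E'$.

We may assume that $a_2$ and $a_4$ are positive definite. Indeed, we can add $\eta|x|^2(u^2+|x|^2)$ to $f$ and let $\eta\to0$, because the Grassmannian is compact and the SOS cone is closed.

*The quartic term.* Apply Proposition 1 to $a_4$, and let $T$ now denote the tensor of $a_4(Dx)$. Thus $T(I,I)=n$ and $N(T)\le Kn$. If $\Pi$ projects onto $(\ker D)^\perp$, then
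$$n=T(\Pi,\Pi)\le K\operatorname{rank}D .$$

*The quadratic term.* Put $\delta=1/(24K^2)$ and $r=\lceil\delta n\rceil\le\operatorname{rank}D$. Let $\alpha_1\ge\dots\ge\alpha_n$ be the eigenvalues of $a_2(Dx)$. Then $\alpha_r>0$, and by rescaling $u$ we may assume $\alpha_r=1$. Let $\Delta$ multiply the $i$-th eigenvector by $\alpha_i^{-1/2}$ for $i<r$, and fix the others. Then $0\preceq\Delta\preceq I$, and the matrix of $a_2(D\Delta x)$ has norm one and trace at least $\delta n$.

*The cubic term.* Since $f(\pm1,x)\ge0$, Lemma 5 applies to the forms $a_q(D\Delta x)$. Let $P$ be the resulting projection, and put $L=D\Delta P$. The tensors of the three forms $a_q(Lx)$ all satisfy $N\le\Lambda n$, where $\Lambda=480K/\delta$.

*The means.* The projection $P$ lowers the trace of the quadratic term by at most $\delta n/2$, so
$$\tau_2\triangleq\mathbb E\,a_2(Lv)\ge\delta n/2 .$$
Put $\Sigma=\Delta P\Delta$. The matrix $I-\Sigma$ has norm at most one and rank at most $3\delta n/2$. Hence
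$$|T(I,I)-T(\Sigma,\Sigma)|=|T(I-\Sigma,I+\Sigma)|\le K\sqrt{3\delta n/2}\cdot2\sqrt n=n/2 .$$
Therefore $\tau_4\triangleq\mathbb E\,a_4(Lv)=3T(\Sigma,\Sigma)\ge3n/2$.

*The certificate.* Apply Lemma 4 to the three forms $a_q(Lx)$, with the same matrix $G$. With $\xi=(uy,\ y\otimes y)$, we obtain
$$f(u,LGy)=\xi^t\left[\begin{pmatrix}\tau_2I&0\\0&\tau_4I\end{pmatrix}+\begin{pmatrix}R_2&R_3\\0&R_4\end{pmatrix}\right]\xi .$$
The second matrix has expected norm at most $C\Lambda(k+\log^3n)\sqrt n$. This is less than $\delta n/2$ when $c_0$ is small and $n$ is large. For some $G$, the symmetric part of the bracket is therefore positive definite, and $f(u,LGy)$ is SOS.

For this $G$, we also have $f(0,LGy)>0$ whenever $y\ne0$, so $LG$ is injective. Let $E'$ be its range. Then $E=\mathbb R\times E'$ contains $x^*$ and has dimension $k+1$. Since $f$ is SOS on $E$, we have $\gamma_E(p)\ge p(x^*)$. The reverse inequality holds because $x^*\in E$. $\square$

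## 4. Forms with No Large SOS Slice

We now prove Theorem 2. As in [7], we refute an SOS representation by testing a random form against its own tensor. Here, the test must succeed on all subspaces at once. In higher degrees, we also compose a random quartic with a polynomial map into a space of smaller dimension, which lowers the constant needed to make the quartic nonnegative.

### 4.1. A Test for Sums of Squares

Fix $\ell$. For a tensor $V$ of order $4\ell$ on $\mathbb R^k$, define
$$h(V)\triangleq\max_H\,\langle V,H\rangle ,$$
where $H$ ranges over the symmetric tensors whose $k^{2\ell}\times k^{2\ell}$ flattening has norm at most one. This seminorm depends only on the form $\langle V,y^{\otimes4\ell}\rangle$, so we also apply it to forms. Since $\|H\|_F\le k^\ell$, it is $k^\ell$-Lipschitz.

Let $s$ be a form of degree $2\ell$ with symmetric tensor $S$. Then $h(s^2)\le\|S\|_F^2$. The top Hermite component of $s(v)$ has second moment $(2\ell)!\,\|S\|_F^2$, so $h(s^2)\le\mathbb E\,s(v)^2$. Summing over squares gives
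$$h(g)\le\mathbb E\,g(v)\quad\text{for every SOS form }g\text{ of degree }4\ell.\tag{7}$$

Let $W$ be a tensor of order four on $\mathbb R^m$ with independent standard Gaussian entries. For an $m\times k^\ell$ matrix $J$, we regard $W_J$ as a tensor of order $4\ell$ on $\mathbb R^k$. Put
$$\beta=\frac1{4\,(4\ell)!},\qquad\theta=\frac{\beta^2}{16}.$$

**Lemma 6.** *If at most $\theta k^\ell$ eigenvalues of $J^tJ$ are smaller than $1/4$, then*
$$\Pr\big[h(W_J)\le\beta k^{3\ell}/64\big]\le\exp(-\beta^2k^{4\ell}/32).$$

**Proof.** Let $V$ be a tensor of order $4\ell$ on $\mathbb R^k$ with independent standard Gaussian entries. Let $V_s$ be its symmetrization, and let $\lambda$ be the norm of the square flattening of $V_s$. Taking $H=V_s/\lambda$ gives $\|V_s\|_F^2\le\lambda\,h(V)$.

The flattening of $V_s$ is an average of standard Gaussian matrices of size $k^{2\ell}$, so $\mathbb E\lambda\le2k^\ell$. Also, $V_s$ is a standard Gaussian vector in a space of dimension at least $k^{4\ell}/(4\ell)!$, and $(\mathbb E\|V_s\|_F)^2$ is at least half that dimension. By the Cauchy–Schwarz inequality,
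$$\mathbb E\,h(V)\ge\frac{(\mathbb E\|V_s\|_F)^2}{\mathbb E\lambda}\ge\beta k^{3\ell}.$$

Let $Q$ project onto the eigenspaces of $J^tJ$ with eigenvalue at least $1/4$, and put $\Pi=Q^{\otimes4}$. Its corank is at most $4\theta k^{4\ell}$. Hence
$$\mathbb E\,h(\Pi V)\ge\beta k^{3\ell}-k^\ell\sqrt{4\theta k^{4\ell}}=\beta k^{3\ell}/2 .$$
By Gaussian concentration,
$$\Pr\big[h(\Pi V)\le\beta k^{3\ell}/4\big]\le\exp(-\beta^2k^{4\ell}/32).$$
The covariance of $W_J$ is $(J^tJ)^{\otimes4}$, which dominates the covariance $\Pi/256$ of $\Pi V/16$. Anderson's inequality (Theorem A3) completes the proof. $\square$

### 4.2. The Construction

**Proof of Theorem 2.** We will choose a small $\varepsilon=\varepsilon(\ell)\in(0,1)$, and then a large $C_\ell$. The constants $A$ and $b$ below depend only on $\ell$.

Put $k=\lceil C_\ell n^{1/\kappa}\rceil$. It suffices to treat subspaces of dimension exactly $k$. We may assume $k\le n$, since otherwise $f=|x|^{4\ell}$ has the required properties. Define
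$$m=n\quad(\ell=1),\qquad m=\lfloor\varepsilon k^{2\ell}\rfloor\quad(\ell\ge2).$$
For large $C_\ell$, the integer $k$ is as large as we need, and
$$k^\ell\le m\le\varepsilon k^{2\ell},\qquad nk\le mk^{\lceil\ell/2\rceil}\le k^{3\ell}.\tag{8}$$

Let $\mathcal U$ be the set of $n\times k$ matrices with orthonormal columns. Fix a $k^{-b}$-net $\mathcal N\subset\mathcal U$ in the operator norm, where $b$ is specified below. We can take $|\mathcal N|\le(3k^b)^{nk}$.

*The inner map.* We claim that there is an $m\times n^\ell$ matrix $Z$, with $\|Z\|_F\le10n^{\ell/2}$, such that the matrices $J_U=ZU^{\otimes\ell}$ have the following properties:

1. For every $U\in\mathcal N$, the matrix $J_U$ satisfies the hypothesis of Lemma 6.
2. For every $U\in\mathcal U$, we have $\mathbb E|J_Uv^{\otimes\ell}|^2\le Ak^\ell$.

For $\ell=1$, take $Z=I$. For $\ell\ge2$, give $Z$ independent centered Gaussian entries of variance $1/m$. The bound on $\|Z\|_F$ then holds with probability at least $0.99$, by Markov's inequality.

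For Property 1, let $d_U$ be the Frobenius distance from $J_U$ to the matrices with orthonormal columns. At most $4d_U^2$ singular values of $J_U$ are below $1/2$. The entries of $J_U$ are independent Gaussians of variance $1/m$, so (4) gives
$$\mathbb E\,d_U\le\mathbb E\|J_U^tJ_U-I\|_F\le\sqrt{k^\ell(k^\ell+1)/m}\le2/\sqrt\varepsilon .$$
For large $k$, Gaussian concentration yields
$$\Pr\big[4d_U^2>\theta k^\ell\big]\le\exp(-\theta mk^\ell/32).$$
Since $\ell\ge2$, (8) gives $nk\le mk^{\ell-1}$. A union bound over $\mathcal N$ therefore proves Property 1 with probability at least $0.9$.

For Property 2, put $\Gamma=\mathbb E\,v^{\otimes\ell}(v^{\otimes\ell})^t$, where $v\in\mathbb R^k$. Then $\operatorname{tr}\Gamma=O_\ell(k^\ell)$. By Wick's formula, $\Gamma$ is a sum over pairings of its $2\ell$ indices, and a pairing with $j$ pairs among the row indices contributes a matrix of norm $k^j$. Hence $\|\Gamma\|=O_\ell(k^{\lfloor\ell/2\rfloor})$.

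For $n\times k$ matrices $U_1,\dots,U_\ell$ of norm at most one, consider
$$\Phi(U_1,\dots,U_\ell)=\|Z(U_1\otimes\dots\otimes U_\ell)\Gamma^{1/2}\|_F .$$
Its mean is at most $\sqrt{\operatorname{tr}\Gamma}$, and it is $\sqrt{\|\Gamma\|/m}$-Lipschitz as a function of $\sqrt m\,Z$. By multilinearity, its supremum is at most twice its maximum over tuples from a $1/(2\ell)$-net of the unit ball. There are at most $(5\ell)^{\ell nk}$ such tuples. Thus, with probability at least $0.9$,
$$\sup\Phi\le2\sqrt{\operatorname{tr}\Gamma}+O_\ell\Big(\sqrt{nk\|\Gamma\|/m}\Big)=O_\ell(k^{\ell/2}),$$
where we used (8). Since $\Phi(U,\dots,U)^2=\mathbb E|J_Uv^{\otimes\ell}|^2$, Property 2 follows. We now fix $Z$.

*The outer quartic.* With probability at least $3/4$,
$$|W(z_1,z_2,z_3,z_4)|\le10\sqrt m\quad\text{for all unit vectors }z_i.\tag{9}$$
Indeed, it suffices to have the bound $5\sqrt m$ on quadruples from a $1/8$-net of the sphere, and this fails with probability at most $2\cdot17^{4m}e^{-25m/2}$.

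Under (9), we have $\|W\|_F\le10m^{5/2}$. The function $U\mapsto h(W_{J_U})$ has Lipschitz constant at most $4\ell k^\ell\|W\|_F\|Z\|^4$. By (8), this is at most $k^b$ for a suitable $b=b(\ell)$, which fixes our choice of $b$.

Since $nk\le k^{3\ell}$, the failure probability in Lemma 6 is small enough for a union bound over $\mathcal N$. We may therefore fix $W$ satisfying (9) and
$$h(W_{J_U})\ge\beta k^{3\ell}/64-1\ge\beta k^{3\ell}/128\quad\text{for all }U\in\mathcal U.\tag{10}$$

*The form.* Put $z(x)=Zx^{\otimes\ell}$ and
$$f(x)=30\sqrt m\,|z(x)|^4+\langle W,z(x)^{\otimes4}\rangle .$$
By (9),
$$20\sqrt m\,|z(x)|^4\le f(x)\le40\sqrt m\,|z(x)|^4 .$$
In particular, $f$ is nonnegative. For $\ell=1$, the form $f/(20\sqrt n)$ takes values in $[1,2]$ on the sphere.

Suppose that $f(Uy)$ is SOS for some $U\in\mathcal U$. The form $|z(Uy)|^4$ is also SOS, so (7) and the triangle inequality give
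$$h(W_{J_U})\le70\sqrt m\;\mathbb E|z(Uv)|^4 .$$
By Minkowski's inequality and hypercontractivity, $\mathbb E|z(Uv)|^4\le9^\ell(\mathbb E|z(Uv)|^2)^2$. Property 2 and (8) then yield
$$h(W_{J_U})\le70\cdot9^\ell A^2\sqrt\varepsilon\;k^{3\ell}.$$
For sufficiently small $\varepsilon=\varepsilon(\ell)$, this contradicts (10). $\square$

## 5. Conclusions and Future Work

The slices method of [2] rests on the exactness of the SOS relaxation on three-dimensional subspaces. For slices that may depend on the form, we proved two results:

- Every quartic form in $n$ variables has an exact slice of dimension at least $c\sqrt n$ through each of its global minimizers on the sphere, and this order cannot be improved.
- In degree $4\ell$, the dimension of an SOS slice that can be guaranteed for all nonnegative forms is $O_\ell\big(n^{1/(2\ell+\lceil\ell/2\rceil-1)}\big)$. For $\ell\ge3$, this is below the order attained by random forms.

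The optimal exponent in degrees six and higher remains open. Our slice is built from the minimizer, so a further question is whether a large exact slice can be found efficiently without knowing it. The simultaneous recovery of several rotations would require an analogue for products of spheres.

## Appendix A

We use the following standard Gaussian facts [12,13], in addition to Wick's formula and the volume bound for nets:

- An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$, in a given direction, with probability at most $e^{-t^2/(2L^2)}$.
- An $r\times r$ standard Gaussian matrix has expected norm at most $2\sqrt r$.
- A polynomial $g$ of degree $\ell$ satisfies $\mathbb E\,g(v)^4\le9^\ell(\mathbb E\,g(v)^2)^2$ (hypercontractivity).

We also use three published theorems.

**Theorem A1** (Haagerup [14])**.** *Let $F$ be a bilinear form on complex $n\times n$ matrices with $|F(A,B)|\le\|A\|\|B\|$. There are Hermitian positive semidefinite matrices $\rho_1,\dots,\rho_4$ of trace one such that*
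$$|F(A,B)|\le(\operatorname{tr}\rho_1A^*A+\operatorname{tr}\rho_2AA^*)^{1/2}(\operatorname{tr}\rho_3B^*B+\operatorname{tr}\rho_4BB^*)^{1/2}.$$

**Theorem A2** (Bandeira, Lucca, Nizić-Nikolac and van Handel [15], Theorem 2.5)**.** *Let*
$$X=\sum_{i_1,\dots,i_q\le M}g^{(1)}_{i_1}\cdots g^{(q)}_{i_q}A_{i_1\dots i_q},$$
*where the $g^{(s)}_i$ are independent standard Gaussians and the coefficients are matrices with at most $d$ rows and columns. Regard the coefficients as a tensor of order $q+2$. Let $\sigma$ be the largest norm of a flattening with the two matrix indices on opposite sides. Let $\nu$ be the largest norm of a proper flattening with the two matrix indices on the same side. Then*
$$\mathbb E\|X\|\le C_q\big(\sigma+\nu\log^{(q+2)/2}(d+M)\big).$$

**Theorem A3** (Anderson [16])**.** *Let $X,Y$ be centered Gaussian vectors with $\operatorname{Cov}X\succeq\operatorname{Cov}Y$. For every seminorm $h$ and every $t$, we have $\Pr[h(X)\le t]\le\Pr[h(Y)\le t]$.*
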